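\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}

\title{Non-reversible Parallel Tempering with Linear Round Trip Time\\ at Any Rejection Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel tempering (PT) relies on particles making round trips through $P$ chains. At a fixed rejection rate $r$, a round trip takes $\Theta(P^2)$ iterations under the deterministic even-odd (DEO) scheme. Deng, Zhang, Feng, Liang and Lin lowered this to $O(P\log P)$ with optimally tuned windows, at the price of a bias. We remove the logarithm with a scheme that has no tuning parameter. Its round trip time has a closed form for every $P$, is at most $2P/(1-\sqrt r)$, and is exactly the minimum over all schemes that attempt disjoint adjacent swaps in each iteration. A linear bound also holds without the stationarity and independence assumptions of the earlier analysis, and in particular for stochastic gradient kernels with noisy energies. The scheme is unbiased when the sampling step forgets the previous energy. In general some bias is unavoidable: on an explicit two-mode target, every energy-based scheme with bias $\Delta$ has round trip time $\Omega(\min\{P^2,P/\Delta\})$, and this order is attained for bias levels $\Delta\ge 1/P$.
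\end{abstract}

\section{Introduction}

Given an energy function $U$ and a temperature $\tau$, the Langevin diffusion
\[
d\beta_t=-\nabla U(\beta_t)\,dt+\sqrt{2\tau}\,dW_t
\]
samples from the density proportional to $e^{-U/\tau}$. When $\tau$ is small and $U$ has several wells, it rarely passes from one well to another. Parallel tempering (PT) therefore runs $P\ge2$ chains at temperatures $\tau^{(1)}<\dots<\tau^{(P)}$, with joint target
\[
\pi=\pi^{(1)}\otimes\dots\otimes\pi^{(P)},\qquad \pi^{(p)}(d\beta)\propto e^{-U(\beta)/\tau^{(p)}}\nu(d\beta),
\]
where $\nu$ is Lebesgue measure or a prior. Each chain holds one particle. Under the Metropolis rule, an attempted swap between chains $p$ and $p+1$ is accepted with probability
\begin{equation}\label{eq:swap}
1\wedge\exp\Big\{\Big(\frac1{\tau^{(p)}}-\frac1{\tau^{(p+1)}}\Big)\big(U(\beta^{(p)})-U(\beta^{(p+1)})\big)\Big\}.
\end{equation}
Swaps carry particles between chain $P$, which \emph{explores}, and chain $1$, which \emph{exploits}. With large data sets only noisy energies are available, and correcting for the noise makes rejections frequent \citep{deng20}. We determine how fast particles can travel between the two ends when the rejection rate stays fixed as $P$ grows.

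\section{Preliminaries}

Iteration $k\ge1$ has a sampling phase and then a communication phase. We write $\beta_k^{(p)}$ for the state in chain $p$ after the sampling phase, and $\beta_k=(\beta_k^{(p)})_p$. \emph{Pair $p$} consists of chains $p$ and $p+1$, and $A_k^{(p)}\in\{0,1\}$ indicates whether its swap would be accepted in iteration $k$. A \emph{scheme} selects, in each iteration and by any rule, a set of disjoint pairs to attempt.

\paragraph{Round trips} Particles are numbered by their initial chain. As in \citet{katz}, a particle becomes \emph{ascending} when it is in chain $1$, becomes \emph{descending} when it is in chain $P$, and keeps its direction elsewhere. Initially only particle $1$ ascends. Let $R_K$ count the arrivals of descending particles in chain $1$ during $K$ iterations. Except for the first arrival of each of the particles $2,\dots,P$, every such arrival completes a trip $1\to P\to1$. The \emph{round trip time} is
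\[
T=\lim_{K\to\infty}\frac{PK}{\E[R_K]}.
\]
When successive trips form a renewal process, $T$ is the expected length of one trip \citep[Eq.~(14)]{syed}. If the limit is not known to exist, upper bounds refer to the $\limsup$ and lower bounds to the $\liminf$.

\paragraph{Equi-acceptance} \citet{syed} and \citet{deng23} use stationarity, and the independence of consecutive energies in a chain (\emph{weak independence}), to treat the indicators as independent Bernoulli variables. We use this model in the following form.
\begin{itemize}
\item[(B)] The vectors $(A_k^{(p)})_p$, $k\ge1$, are independent. Within an iteration, the indicators of any family of disjoint pairs are independent, and $\PP(A_k^{(p)}=0)=r_p\in(0,1)$.
\end{itemize}
Temperatures are usually tuned towards \emph{equi-acceptance}, meaning $r_p=r$ for all $p$. The round trip times quoted in this section refer to that setting.

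\paragraph{ADJ and SEO} The adjacent (ADJ) method sweeps through all pairs one after another, so its communication phase is not parallel. The stochastic even-odd (SEO) scheme tosses a coin to choose between the even and the odd pairs. Both have round trip time of order $P^2$ \citep{nadler,syed,theo}.

\paragraph{DEO} The deterministic even-odd scheme \citep{okabe} alternates between the even and the odd pairs. \citet{syed} showed that $T=2P\{1+(P-1)r/(1-r)\}$. This is linear if $r=O(1/P)$ and quadratic for fixed $r$, because every rejection turns two particles around.

\paragraph{DEO with windows} The scheme DEO$_W$ of \citet{deng23} keeps the same parity for $W$ iterations and lets each pair swap at most once in this window. They proved that its round trip time is
\begin{equation}\label{eq:window}
T_W=2WP\Big\{1+(P-1)\frac{r^W}{1-r^W}\Big\}.
\end{equation}
Their main theorem states that the window $W_\star=\lceil(\log P+\log\log P)/(-\log r)\rceil$ gives $O(P\log P/(-\log r))$. The resulting scheme DEO$_\star$ has the best bound we know of at fixed $r$. As they point out, stopping at the first accepted swap biases the sampler.

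\paragraph{Planned routes} Repeating a rejected swap is an older idea. Convective replica exchange \citep{spill,signorini} does so for one selected particle at a time. The designed walk of \citet{urano}, which is the closest precursor of our scheme, does so for all particles and changes parity once \emph{every} pair of the current parity has swapped. Under (B), such a phase lasts for the maximum of about $P/2$ geometric times, so a round trip again takes time of order $P\log P$.

\section{Optimal swap scheme for PT}

The logarithm has the same source in DEO$_\star$ and in the designed walk: all pairs change parity together, and the slowest pair needs about $\log P$ attempts. It is known in parallel simulation that waiting only for neighbors avoids this kind of slowdown \citep{korniss}. We apply that principle to swaps.

\subsection{Persistent exchange scheme}

The \emph{persistent exchange} (PEX) scheme has one rule:
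\begin{center}
Attempt pair $p$ if and only if the particle in chain $p$ ascends\\ and the particle in chain $p+1$ descends.
\end{center}
The attempted pairs are automatically disjoint, so they can be processed in parallel. After a rejection, the two particles keep their directions, continue sampling, and try again. Algorithm~\ref{alg} stores one bit per chain and needs no estimate of the rejection rates.

\begin{algorithm}[ht]
\caption{Parallel tempering with persistent exchange (PEX).}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input} Number of chains $P\ge2$ and number of iterations $K$.
\STATE Set the direction bits $x_1=1$ and $x_2=\dots=x_P=0$.
\FOR{$k=1$ to $K$}
\STATE Update every chain, obtaining $\beta_k^{(1)},\dots,\beta_k^{(P)}$.
\FOR{all $p$ with $(x_p,x_{p+1})=(1,0)$, simultaneously}
\STATE If $A_k^{(p)}=1$, swap the two particles and set $(x_p,x_{p+1})=(0,1)$.
\ENDFOR
\STATE Set $x_1=1$ and $x_P=0$.
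\ENDFOR
\STATE \textbf{Output} The samples $\{\beta_k^{(1)}\}_{k=1}^K$, recorded before the swaps.
\end{algorithmic}
\end{algorithm}

\paragraph{On the bias} Like DEO$_\star$, PEX chooses its attempts from earlier outcomes, and it does not preserve $\pi$ for general sampling kernels. Section~\ref{sec:bias} gives a condition under which it is exact. It also shows that no energy-based scheme can be both unbiased and subquadratic in general.

\subsection{Analysis of round trips}

For any scheme, let $h_p(k)$ be the net flow of ascending particles across pair $p$ in $k$ iterations. A swap of pair $p$ adds $1$ if, just before it, the lower particle ascends and the upper one descends. It adds $-1$ in the opposite case and $0$ otherwise. Then $R_K=h_1(K)$. Put $h_0=h_P=+\infty$.

\begin{lemma}\label{lem:path}
For every realization of the indicators, every scheme, and $1\le p\le P-1$,
\begin{equation}\label{eq:rec}
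h_p(k)\le\min\big\{h_p(k-1)+A_k^{(p)},\ h_{p-1}(k-1),\ h_{p+1}(k-1)+1\big\},
\end{equation}
with equality for PEX. Consequently, for given indicators, PEX maximizes $R_K$ for every $K$, and this maximum is a nondecreasing function of the indicators.
\end{lemma}

The proof is in section~\ref{app:path}. Since the statement is deterministic, even a scheme that knows all future indicators cannot do better than PEX.

\subsection{Analysis of the minimal round trip time}

Under (B), the directions in chains $2,\dots,P-1$ evolve as a totally asymmetric exclusion process with parallel updates and open boundaries. The round trip rate is its current, which was computed by \citet{ers} and \citet{degier}. Define
\begin{equation}\label{eq:z}
z_n=\sum_{j=0}^{\lfloor n/2\rfloor}\frac1{j+1}\binom{2j}{j}\binom{n}{2j}r^j(1+r)^{n-2j},
\end{equation}
so that $z_0=1$, $z_1=1+r$ and $z_2=1+3r+r^2$. Our main result combines their solution with Lemma~\ref{lem:path}.

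\begin{theorem}\label{thm:main}
Under (B), PEX has the smallest round trip time among all schemes. With $r=\max_p r_p$, this time satisfies
\begin{equation}\label{eq:main}
\frac{P}{1-r}\le T_{\rm PEX}\le\frac{2P}{1-\sqrt r}\le\frac{4P}{1-r}.
\end{equation}
Under equi-acceptance, $T_{\rm PEX}=2/(1-r)$ for $P=2$, and for $P\ge3$
\begin{equation}\label{eq:exact}
T_{\rm PEX}=P\Big(1+\frac{z_{P-2}}{(1-r)\,z_{P-3}}\Big).
\end{equation}
In this case $T_{\rm PEX}/P$ increases to $2/(1-\sqrt r)$ as $P\to\infty$.
\end{theorem}

The proof is in section~\ref{app:main}. Table~\ref{tab:schemes} places the result beside the earlier ones.

\begin{table}[ht]
\centering
\caption{Round trip times at a fixed rejection rate $r$ as $P\to\infty$. The swap time is the number of sequential steps in one communication phase.}\label{tab:schemes}
\medskip
\begin{tabular}{c|ccc}
\hline
 & Round trip time & Swap time & Always preserves $\pi$\\
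\hline
ADJ & $\Theta(P^2)$ & $O(P)$ & yes\\
SEO, DEO & $\Theta(P^2)$ & $O(1)$ & yes\\
DEO$_\star$ & $(2+o(1))P\log P/(-\log r)$ & $O(1)$ & no\\
\hline
PEX & $(2+o(1))P/(1-\sqrt r)$ & $O(1)$ & no\\
\hline
\end{tabular}
\end{table}

\subsection{Discussions on the gain over windows}

Every DEO$_W$ is a scheme in our sense, so PEX is at least as fast for all $P$, $W$ and rejection rates. The gain is unbounded however the window is tuned.

\begin{corollary}\label{cor:gain}
Under (B) and equi-acceptance with fixed $r$, as $P\to\infty$,
\[
\frac{\min_W T_W}{T_{\rm PEX}}=(1+o(1))\,\frac{1-\sqrt r}{-\log r}\,\log P .
\]
\end{corollary}

The proof is also in section~\ref{app:main}. There is a gain on fine ladders as well. If $r=\Lambda/P$ for a fixed barrier $\Lambda$, the round trip rate $P/T$ of DEO tends to $1/(2+2\Lambda)$. By \eqref{eq:main}, the rate of PEX is at least $(1-\sqrt r)/2$, which tends to $1/2$ for every $\Lambda$.

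\section{Persistent exchange in big data}

Assumption (B) is an idealization. With gradient-based kernels, successive energies are strongly correlated, and a rejection makes further rejections more likely. This matters for PEX because one stalled pair eventually blocks all the others. We now drop (B), and then turn to the bias.

\subsection{Round trips without stationarity or independence}

Suppose there are functions $V_1,\dots,V_P\ge0$ and constants $\lambda\in[0,1)$, $b>0$ and $s>0$ with the following properties, where $L=16b/(1-\lambda)$.
\begin{itemize}
\item[(D1)] Drift: given the past, the particles move independently in the sampling phase. A particle in chain $p$ moves from $\beta$ to a state $\beta'$ with
\[
\E\Big[\max_{q:\,|q-p|\le1}V_q(\beta')\,\Big|\,\text{past}\Big]\le\lambda V_p(\beta)+b .
\]
\item[(D2)] Local acceptance: given the past and $\beta_k$, an attempted swap of pair $p$ is accepted with probability at least $s$ whenever $V_p(\beta_k^{(p)})\le L$ and $V_{p+1}(\beta_k^{(p+1)})\le L$.
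\end{itemize}
The kernels may be adaptive and need not preserve $\pi^{(p)}$. Outside the sets in (D2), the acceptance probability may vanish. For deterministic initial states $\beta_0^{(p)}$, put
\[
\kappa=\min\Big\{s,\frac{1-\lambda}4\Big\},\qquad \ell=\Big\lceil\frac4\kappa\Big\rceil,\qquad \Gamma=\prod_{p=1}^P\Big(1+\frac{\lambda V_p(\beta_0^{(p)})}{L}\Big).
\]

\begin{theorem}\label{thm:drift}
Under (D1) and (D2), PEX satisfies $T\le34P/\kappa$. Moreover, for all integers $n,B\ge1$,
\begin{equation}\label{eq:tail}
\PP(R_{\ell B}<n)\le\PP\big(h_{P-1}(\ell B)<n\big)\le\Gamma e^{8n+4P-B}.
\end{equation}
\end{theorem}

The proof, in section~\ref{app:drift}, traces any long delay back to long runs of rejections between prescribed particles.

The theorem covers the kernels and the swap condition of \citet{deng23}. In that setting chain $p$ moves by
\begin{equation}\label{eq:sgd}
\beta'=\beta-\eta^{(p)}_k\big(\nabla U(\beta)+\varepsilon\big)+\sqrt{2\eta^{(p)}_k t^{(p)}}\,\xi,\qquad \xi\sim\cN(0,I_d).
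\end{equation}
This is stochastic gradient descent if $t^{(p)}=0$ and stochastic gradient Langevin dynamics if $t^{(p)}>0$. A swap is accepted if
\begin{equation}\label{eq:buffer}
\widetilde U(\beta_k^{(p+1)})+\mathbb C_k<\widetilde U(\beta_k^{(p)}),
\end{equation}
where $\widetilde U$ is a noisy energy and $\mathbb C_k$ is a correction buffer. The learning rates and the buffer may depend on earlier iterations.

\begin{corollary}\label{cor:sgd}
Assume the following, with positive constants that do not depend on $P$.
\begin{itemize}
\item $\nabla U$ is $C$-Lipschitz and $\langle\beta,\nabla U(\beta)\rangle\ge a\|\beta\|^2-b_0$.
\item Given the past, all the noises $\varepsilon$ and $\xi$ are independent, $\E\varepsilon=0$, and $\E\|\varepsilon\|^2\le M$.
\item Given the past and $\beta_k$, the error of the energy difference in \eqref{eq:buffer} is $\cN(0,2\sigma_p^2)$ with $\sigma_p\ge\sigma_-$.
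\item $\eta_-\le\eta_k^{(p)}\le\eta_+\le a/(2C^2)$, $\ 0\le t^{(p)}\le t_+$, and $\mathbb C_k\le\mathbb C_+$.
\end{itemize}
Then, for fixed $U$, PEX with \eqref{eq:sgd} and \eqref{eq:buffer} has $T=O(P)$ from any initial states.
\end{corollary}

The proof is in section~\ref{app:sgd}. The implied constant depends on $U$ and may be large in high dimension.

\subsection{Bias analysis}\label{sec:bias}

In this section chain $p$ uses a fixed $\pi^{(p)}$-invariant kernel $Q_p$, independently of the other chains. The initial states are independent, for instance deterministic.

We also enlarge the class of schemes. An \emph{energy-based scheme} applies in each iteration an arbitrary permutation to the particles. The permutation is chosen from the energies $U(\beta_m^{(p)})$, $1\le m\le k$, $1\le p\le P$, and from independent auxiliary randomness. This covers ADJ, SEO, DEO, DEO$_W$ and PEX. It allows independent additive noise in the energies, adaptive buffers, and the window-wise correction terms proposed by \citet{deng23}.

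There is no bias if the sampling phase forgets the previous energy:
\begin{itemize}
\item[(E)] If $\beta\sim\pi^{(p)}$ and $\beta'\sim Q_p(\beta,\cdot)$, then $\beta'$ is independent of $U(\beta)$.
\end{itemize}
For reversible positive semidefinite kernels, (E) is equivalent to weak independence (section~\ref{app:exact}). It does not require $Q_p$ to move between modes.

\begin{lemma}\label{lem:exact}
Assume (E) and consider an energy-based scheme.
\begin{itemize}
\item[(i)] If $\beta_0\sim\pi$, then for every $k\ge1$ the vector $\beta_k$ has law $\pi$ and is independent of the energies observed in earlier iterations.
\item[(ii)] Suppose the scheme is PEX, the initial states are deterministic, (D1) and (D2) hold, and $Q_P(\beta,\cdot)=\pi^{(P)}$. Then $\|\mathrm{Law}(\beta_k)-\pi\|_{\TV}\le\Gamma e^{12P-\lfloor(k-1)/\ell\rfloor}$.
\end{itemize}
\end{lemma}

Part (ii) turns fast round trips into mixing in $O((P+\log\Gamma)/\kappa)$ iterations. The idea of bounding the distance to the target by the time needed to visit the reference chain is due to \citet{surj}.

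Without (E), we measure the bias by
\[
\Delta_p=\limsup_{K\to\infty}\Big\|\frac1K\sum_{k=1}^K\mathrm{Law}(\beta_k^{(p)})-\pi^{(p)}\Big\|_{\TV},\qquad \Delta=\max_p\Delta_p .
\]
A very small violation of weak independence already forces a trade-off between bias and speed.

\begin{theorem}\label{thm:bias}
Fix $r\in(0,1)$. There is $c=c(r)>0$ such that the following hold for every $P\ge2$.
\begin{itemize}
\item[(i)] There is a two-mode target, with temperatures and reversible kernels, on which every energy-based scheme satisfies
\[
T\ge c\,\min\{P^2,\ P/\Delta\}.
\]
For this target, chain $P$ samples exactly and the stationary rejection rates of \eqref{eq:swap} are $r+O(1/P)$. Two consecutive energies of a stationary chain are within $O(P^{-2})$ of being independent in total variation.
\item[(ii)] On the same target, PEX has $T\le P/c$. For every $\delta\in(0,1]$, some scheme has $\Delta\le\delta$ and $T\le P/(c\delta)$.
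\item[(iii)] On a second two-mode target, every energy-based scheme satisfies $T\ge c\min\{P^2/\log^2P,\ P/\Delta_1\}$.
\end{itemize}
\end{theorem}

The proof is in section~\ref{app:lower}. By (i), no correction computed from energies can make DEO$_\star$ or PEX unbiased on this target while keeping a subquadratic round trip time there. By (i) and (ii), the best round trip time at bias level $\delta\ge1/P$ has order $P/\delta$. Part (iii) gives nearly the same obstruction when only chain $1$ has to be accurate.

\section{Numerical comparison}

Table~\ref{tab:num} evaluates \eqref{eq:window} and \eqref{eq:exact} at the numbers of chains and the target swap rates used in the two main experiments of \citet{deng23}. The entries are values of the formulas under (B), not simulation results. Even at these small $P$, PEX is about $2.5$ times as fast as DEO$_\star$.

\begin{table}[ht]
\centering
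\caption{Round trip times in iterations, to three significant digits.}\label{tab:num}
\medskip
\begin{tabular}{ccc|ccc}
\hline
$P$ & $r$ & $W_\star$ & DEO & DEO$_\star$ & PEX\\
\hline
16 & 0.6 & 8 & 752 & 322 & 130\\
10 & 0.995 & 626 & 35{,}800 & 17{,}600 & 6{,}790\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

Replacing global windows by one direction bit per chain lowers the round trip time of PT from $O(P\log P)$ to $O(P)$ at any fixed rejection rate. In the Bernoulli model the resulting time is known exactly, and no choice of disjoint adjacent swaps improves it. The linear bound extends to dependent and non-stationary dynamics under a drift condition. The scheme is exact when the sampling phase forgets the previous energy. Otherwise it can be biased, and on some targets so is every energy-based scheme with a subquadratic round trip time.

\appendix

\section{Background}

\subsection{The exclusion process with parallel updates}\label{app:ers}

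Consider $N\ge1$ sites, each empty or occupied. In one time step the following moves occur simultaneously and independently, each with probability $1-r\in(0,1)$. A particle enters site $1$ if that site is empty. A particle at site $i<N$ moves to site $i+1$ if that site is empty. A particle at site $N$ leaves.

We use the following result of \citet[section 2 and Eqs.~(4.3), (4.4), (4.23), (4.29)]{ers}, specialized to equal entry, hopping and exit probabilities. The process has a unique stationary law. Under this law, the probability of an entry in one step is
\begin{equation}\label{eq:ers}
J_N=\frac{(1-r)\zeta_{N-1}}{\zeta_N+(1-r)\zeta_{N-1}},\qquad \zeta_n=\langle \mathsf W|(\mathsf D+\mathsf E+1-r)^n|\mathsf V\rangle .
\end{equation}
Here the operators and vectors, normalized by $\langle \mathsf W|\mathsf V\rangle=1$, satisfy
\begin{equation}\label{eq:algebra}
\mathsf{DE}=r(\mathsf D+\mathsf E+1-r),\qquad \mathsf D|\mathsf V\rangle=r|\mathsf V\rangle,\qquad\langle \mathsf W|\mathsf E=r\langle \mathsf W| .
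\end{equation}

\subsection{Conditioning on the observed energies}\label{app:cond}

For an energy-based scheme, let $\cF_k$ be generated by all the auxiliary randomness and by the energies of iterations $1,\dots,k$. The chain occupied by each particle in sampling phase $k$ is $\cF_{k-1}$-measurable.

\begin{lemma}\label{lem:cond}
Given $\cF_{k-1}$, the states of the particles after sampling phase $k$ are independent. They are also independent given $\cF_k$. The law of each state given $\cF_k$ is its law given $\cF_{k-1}$, conditioned on its own energy.
\end{lemma}

\begin{proof}
The first claim holds for $k=1$ because the initial states are independent. Conditioning a product measure on one function of each coordinate conditions each factor separately, which gives the other two claims. The next permutation is $\cF_k$-measurable and the kernels then act independently. This gives the first claim for $k+1$.
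\end{proof}

\section{Analysis of round trips}

Let $x_p(k)=1$ if the particle in chain $p$ ascends after iteration $k$, and $x_p(k)=0$ otherwise. Always $x_1=1$ and $x_P=0$. Directions do not change in the interior chains, and these initially hold descending particles. Hence, for every scheme,
\begin{equation}\label{eq:cons}
x_p(k)=h_{p-1}(k)-h_p(k),\qquad 2\le p\le P-1 .
\end{equation}
In particular $h_p\le h_1\le h_p+P$ for $1\le p\le P-1$.

\subsection{Pathwise optimality}\label{app:path}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
The flow $h_p$ increases by at most one in iteration $k$. It can increase only if $A_k^{(p)}=1$, $x_p(k-1)=1$ and $x_{p+1}(k-1)=0$. Thus
\[
h_p(k)\le h_p(k-1)+\min\{A_k^{(p)},\,x_p(k-1),\,1-x_{p+1}(k-1)\}.
\]
PEX swaps pair $p$ exactly when these three conditions hold, so it attains equality. Substituting \eqref{eq:cons} gives \eqref{eq:rec}. At the boundaries, the terms $x_1=1$ and $1-x_P=1$ can be dropped from the minimum, in agreement with the convention $h_0=h_P=+\infty$.

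The right side of \eqref{eq:rec} is nondecreasing in the flows at time $k-1$ and in $A_k^{(p)}$. All flows start at zero, so both remaining claims follow by induction on $k$.
\end{proof}

\subsection{The minimal round trip time}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run PEX on any array of indicators satisfying (B). The pairs attempted in iteration $k$ are disjoint and determined by earlier indicators. Given those indicators, they are accepted independently with probabilities $1-r_p$. So $x(k)$ is a finite Markov chain, the law of $R_K$ depends only on $(r_p)$, and $\E[R_K]/K$ converges. Given any other scheme, apply Lemma~\ref{lem:path} to its own array of indicators. This shows that its $\E[R_K]$ is at most that of PEX, which proves optimality.

\emph{Exact formula.} Let $r_p=r$ for all $p$. If $P=2$, the only pair is attempted in every iteration, so $T=2/(1-r)$. If $P\ge3$, then $(x_2,\dots,x_{P-1})$ is the process of section~\ref{app:ers} with $N=P-2$, and $R_K$ counts its entries. Hence $T=P/J_{P-2}$, and \eqref{eq:exact} follows from \eqref{eq:ers} once we show that $\zeta_n=z_n$.

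Put $\mathsf a=\mathsf D-r$ and $\mathsf b=\mathsf E-r$. By \eqref{eq:algebra},
\[
\mathsf{ab}=r,\qquad \mathsf a|\mathsf V\rangle=0,\qquad\langle \mathsf W|\mathsf b=0,\qquad \zeta_n=\langle \mathsf W|(\mathsf a+\mathsf b+1+r)^n|\mathsf V\rangle .
\]
Replacing factors $\mathsf{ab}$ by $r$ reduces any word in $\mathsf a,\mathsf b$ to a multiple of $\mathsf b^i\mathsf a^{i'}$. Between the two vectors this vanishes unless $i=i'=0$. So only well-bracketed words contribute. There are $\frac1{j+1}\binom{2j}j$ of them of length $2j$, and each has value $r^j$. The binomial theorem now gives $\zeta_n=z_n$.

\emph{Limit.} Let $S$ have the semicircle law on $[-2,2]$. Its odd moments vanish and its even moments are the Catalan numbers. Therefore $z_n=\E[Y^n]$ for $Y=1+r+\sqrt r\,S$, a positive variable with essential supremum $(1+\sqrt r)^2$. By the Cauchy--Schwarz inequality, $z_n/z_{n-1}$ is increasing. Its limit equals $\lim z_n^{1/n}=(1+\sqrt r)^2$. Thus $T/P$ increases to
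\[
1+\frac{(1+\sqrt r)^2}{1-r}=\frac2{1-\sqrt r}=\frac{2(1+\sqrt r)}{1-r}\le\frac4{1-r}.
\]
The case $P=2$ fits this monotonicity, since $T/P$ equals $1/(1-r)$ for $P=2$ and $2/(1-r)$ for $P=3$.

\emph{General rates.} Realize $A_k^{(p)}=1\{u_{k,p}>r_p\}$ with independent uniform variables $u_{k,p}$. By Lemma~\ref{lem:path}, raising every $r_p$ to $r$ can only decrease $R_K$. This gives the upper bound in \eqref{eq:main}. For the lower bound, take $p$ with $r_p=r$ and use $R_K\le h_p(K)+P\le\sum_{k\le K}A_k^{(p)}+P$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gain}]
Since $r^{W_\star}\le1/(P\log P)$, formula \eqref{eq:window} gives $T_{W_\star}=(2+o(1))P\log P/(-\log r)$. Fix $\epsilon\in(0,1)$. If $r^W\ge P^{\epsilon-1}$, then $T_W\ge2(P-1)P^{\epsilon}$, which exceeds $T_{W_\star}$ for large $P$. Otherwise $T_W\ge2WP\ge2(1-\epsilon)P\log P/(-\log r)$. Hence $\min_WT_W=(2+o(1))P\log P/(-\log r)$. Divide by $T_{\rm PEX}=(2+o(1))P/(1-\sqrt r)$.
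\end{proof}

\subsection{Round trips under the drift condition}\label{app:drift}

We need two technical lemmas. The first says that under PEX only the times of the swaps are random, not the particles involved. Particle numbers are read modulo $P$.

\begin{lemma}\label{lem:order}
Under PEX, an ascending particle in chain $p$ has number $h_p+1$, and a descending particle in chain $p$ has number $h_{p-1}+p$. In particular, an attempt of pair $p$ made when $h_p=m$ involves the ascending particle $m+1$ and the descending particle $m+p+1$.
\end{lemma}

\begin{proof}
The claim holds initially. If a chain takes part in no swap, its particle and its adjacent flows are unchanged. Suppose pair $p$ swaps and $h_p$ goes from $m$ to $m+1$. By \eqref{eq:cons}, $h_{p-1}=m+1$ if $p>1$, and $h_{p+1}=m$ if $p<P-1$. These two flows do not change in this iteration.

Particle $m+1$ moves to chain $p+1$. If $p+1<P$, it ascends and $h_{p+1}+1=m+1$. If $p+1=P$, it descends and $h_{P-1}+P\equiv m+1$. Particle $m+p+1$ moves to chain $p$. If $p>1$, it descends and $h_{p-1}+p=m+p+1$. If $p=1$, it ascends and $h_1+1=m+2$. So the claim is preserved.
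\end{proof}

\begin{lemma}\label{lem:reject}
Assume (D1) and (D2). Fix a finite set $F$ of iterations and, for each $k\in F$, two distinct particles $i_k$ and $j_k$. Let $E_k$ be the event that a swap of these two particles is attempted and rejected in iteration $k$. Then
\[
\PP\Big(\bigcap_{k\in F}E_k\Big)\le\Gamma e^{-\kappa|F|/2}.
\]
\end{lemma}

\begin{proof}
Let $\cG_k$ be the entire history through iteration $k$. Put $v_0^j=V_j(\beta_0^{(j)})$. For $k\ge1$, put $v_k^j=\max_{|q-p|\le1}V_q(\beta_k^{(p)})$, where $p$ is the chain of particle $j$ in sampling phase $k$. A particle moves by at most one chain per iteration. So by (D1), the variables $(v_k^j)_j$ are independent given $\cG_{k-1}$, and
\begin{equation}\label{eq:v}
\E[v_k^j\mid\cG_{k-1}]\le\lambda v_{k-1}^j+b .
\end{equation}
Let $g(v)=1+2\kappa\,1\{v>L\}$. Since $\kappa\le1/4$, we have $(1-\kappa)(1+2\kappa)\ge1$. Hence (D2) gives, for $k\in F$,
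\begin{equation}\label{eq:g}
\PP(E_k\mid\cG_{k-1},\beta_k)\le(1-\kappa)\,g(v_k^{i_k})\,g(v_k^{j_k}).
\end{equation}

Choose $K$ with $F\subseteq\{1,\dots,K\}$. Let $\iota_k^j=1$ if $k\in F$ and $j\in\{i_k,j_k\}$, and $\iota_k^j=0$ otherwise. Define deterministic weights backwards in time by
\[
c_{K+1}^j=0,\qquad c_k^j=\theta c_{k+1}^j+\frac{2\kappa}L\iota_k^j,\qquad \theta=(1+2\kappa)\lambda\le1-\frac{1-\lambda}2 .
\]
Using $1\{v>L\}\le\min\{1,v/L\}$, we get for all $v\ge0$
\begin{equation}\label{eq:absorb}
g(v)^{\iota_k^j}\,(1+\lambda c_{k+1}^jv)\le1+c_k^jv .
\end{equation}
Let $I_k$ be the indicator that $E_m$ occurs for all $m\in F$ with $m\le k$, and let $M_k=I_k\prod_j(1+\lambda c_{k+1}^jv_k^j)$. Applying \eqref{eq:g}, then \eqref{eq:absorb}, and then conditional independence with \eqref{eq:v}, we obtain
\begin{align*}
\E[M_k\mid\cG_{k-1}]&\le(1-\kappa)^{1\{k\in F\}}I_{k-1}\prod_j\big(1+c_k^j(\lambda v_{k-1}^j+b)\big)\\
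&\le\exp\Big(-\kappa1\{k\in F\}+b\sum_jc_k^j\Big)M_{k-1}.
\end{align*}
Summing geometric series gives
\[
\sum_{k,j}c_k^j\le\frac{2\kappa}L\cdot\frac{2|F|}{1-\theta}\le\frac{8\kappa|F|}{L(1-\lambda)}=\frac{\kappa|F|}{2b},\qquad c_1^j\le\frac{4\kappa}{L(1-\lambda)}\le\frac1L .
\]
Thus $M_0\le\Gamma$ and $\E[I_K]=\E[M_K]\le\Gamma e^{-\kappa|F|+\kappa|F|/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
The first inequality in \eqref{eq:tail} holds because $h_1\ge h_{P-1}$. For the second, we use a backward path, a standard device for exclusion processes.

\emph{The path.} Let $K=\ell B$ and $p_K=P-1$. For $k=K,\dots,1$, classify iteration $k$ and define $p_{k-1}$ as follows.
\begin{itemize}
\item \emph{Rejection} or \emph{swap}: pair $p_k$ is attempted in iteration $k$, and is rejected or accepted respectively. Set $p_{k-1}=p_k$.
\item \emph{Left step}: $x_{p_k}(k-1)=0$, which forces $p_k\ge2$. Set $p_{k-1}=p_k-1$.
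\item \emph{Right step}: $x_{p_k}(k-1)=x_{p_k+1}(k-1)=1$, which forces $p_k\le P-2$. Set $p_{k-1}=p_k+1$.
\end{itemize}
Exactly one case applies. By \eqref{eq:cons}, the increment $h_{p_k}(k)-h_{p_{k-1}}(k-1)$ is $1$ for a swap or a right step and $0$ otherwise. Hence
\begin{equation}\label{eq:count}
h_{p_k}(k)=\#\{\text{swaps and right steps among iterations }1,\dots,k\}.
\end{equation}
The number of left steps minus the number of right steps is $p_K-p_0\le P-2$. So on the event $h_{P-1}(K)<n$, the number $m$ of iterations that are not rejections is at most $2(n-1)+P-2$.

\emph{Skeletons.} Split the iterations into $B$ consecutive blocks of length $\ell$. The \emph{skeleton} of the path records the types of these $m$ iterations in order, and how many of them fall in each block. For given $m$, there are at most $3^m\binom{B+m-1}{m}\le2^B6^m$ skeletons.

Fix a skeleton that can occur. It specifies at least $B-m$ blocks consisting only of rejections. For $k$ in such a block, the skeleton determines $p_k$ through the left and right steps in later blocks. It also determines $h_{p_k}(k-1)=h_{p_k}(k)$ through \eqref{eq:count}. By Lemma~\ref{lem:order}, it therefore determines the two particles whose swap is rejected in iteration $k$. By Lemma~\ref{lem:reject} and $\kappa\ell\ge4$, the skeleton occurs with probability at most $\Gamma e^{-2(B-m)}$. Since $2e^{-2}\le e^{-1}$ and $6e^2\le e^4$,
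\[
\PP(h_{P-1}(K)<n)\le\Gamma(2e^{-2})^B\sum_{m=0}^{2n+P-4}(6e^2)^m\le\Gamma e^{8n+4P-B}.
\]

\emph{Round trip time.} Take $n=\lfloor(1-\epsilon)B/8\rfloor$, let $B\to\infty$, and then let $\epsilon\to0$. As $R_K$ is nondecreasing, $\liminf\E[R_K]/K\ge1/(8\ell)$. Finally $\ell\le4/\kappa+1\le17/(4\kappa)$, so $T\le8\ell P\le34P/\kappa$.
\end{proof}

\subsection{Stochastic gradient kernels}\label{app:sgd}

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
Take $V_p(\beta)=\|\beta\|^2$ for all $p$, and write $\eta=\eta_k^{(p)}$. Since $\|\nabla U(\beta)\|^2\le2C^2\|\beta\|^2+2\|\nabla U(0)\|^2$, expanding \eqref{eq:sgd} gives
\[
\E[\|\beta'\|^2\mid\text{past}]\le(1-2a\eta+2C^2\eta^2)\|\beta\|^2+b\le(1-a\eta_-)\|\beta\|^2+b,
\]
where $b=2\eta_+(b_0+d\,t_+)+\eta_+^2(2\|\nabla U(0)\|^2+M)$. Letting $\|\beta\|\to\infty$ in the assumptions on $U$ shows that $a\le C$. So $\lambda=1-a\eta_-$ lies in $[1/2,1)$, and (D1) holds.

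Let $\Omega$ be the oscillation of $U$ on the ball $\|\beta\|^2\le L$, and let $\Phi$ be the standard normal distribution function. If both states lie in this ball, \eqref{eq:buffer} holds with probability at least $s=\Phi\big(-(\mathbb C_++\Omega)/(\sqrt2\sigma_-)\big)$. This is (D2). None of $\lambda$, $b$, $s$ depends on $P$, so Theorem~\ref{thm:drift} gives $T=O(P)$.
\end{proof}

\section{Analysis of the bias}

\subsection{Kernels that forget the energy}\label{app:exact}

Clearly (E) implies that $U(\beta)$ and $U(\beta')$ are independent. For the converse, let $Q_p$ be self-adjoint and positive semidefinite on $L^2(\pi^{(p)})$, and let $\phi$ be a bounded centered function of the energy. Weak independence gives $\langle\phi,Q_p\phi\rangle=0$, and hence $Q_p\phi=0$. Then $\E[\phi(\beta)\psi(\beta')]=\langle Q_p\phi,\psi\rangle=0$ for every bounded $\psi$, which is (E).

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
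The densities of the $\pi^{(p)}$ with respect to one another are positive functions of $U$. So these measures share a conditional law $m_u$ given $U=u$, and their energy laws have the same null sets. Assumption (E) says that $m_uQ_p=\pi^{(p)}$ for almost every $u$ and all $p$.

Call a particle \emph{fresh} at iteration $k$ if, given $\cF_{k-1}$, its state after sampling phase $k$ has law $\pi^{(p)}$, where $p$ is its chain. By Lemma~\ref{lem:cond}, the law of a fresh particle given $\cF_k$ is $m_u$, where $u$ is its observed energy. Its next chain $q$ is $\cF_k$-measurable, and $m_uQ_q=\pi^{(q)}$ almost surely. So a fresh particle stays fresh. When all particles are fresh, Lemma~\ref{lem:cond} shows that $\beta_k$ has law $\pi$ given $\cF_{k-1}$.

In (i), all particles are fresh at iteration $1$, which proves the claim. In (ii), a particle becomes fresh when it is sampled in chain $P$. By Lemma~\ref{lem:order}, the first $P$ swaps of pair $P-1$ bring all $P$ particles to that chain. So all particles are fresh at iteration $k$ on the $\cF_{k-1}$-measurable event $h_{P-1}(k-1)\ge P$. The total variation distance is at most the probability of the complement, and \eqref{eq:tail} with $n=P$ bounds this probability. (For $k\le\ell$ the stated bound is trivial.)
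\end{proof}

\subsection{Trade-off between bias and round trips}\label{app:lower}

The idea is that one of the two modes is common in chain $P$ and rare in chain $1$. An accurate scheme must therefore learn the mode of most particles that it delivers to chain $1$, and each observed energy reveals very little about the mode.

\paragraph{The targets} Choose $\alpha>0$ with $1-r=2\Phi(-\alpha/\sqrt2)$. Put $\mu_p=\alpha(p-1)$ and $1/\tau^{(p)}=1+\alpha(P-p)$. A state is $\beta=(\omega,u)\in\{0,1\}\times\mathbb R$, with \emph{mode} $\omega$ and energy $U(\beta)=u$. Let $\varphi$ be the standard normal density, and let $f\ge0$ satisfy $\int f(u)\varphi(u-\mu_P)\,du=1$. Taking $\nu(\omega,du)\propto f(u)^\omega\varphi(u-\mu_P-1)\,du$ gives
\[
\pi^{(p)}(\omega,du)\propto f(u)^\omega\,\varphi(u-\mu_p)\,du .
\]
Let $w_p=\pi^{(p)}(\omega=1)$, so that $w_P=1/2$. Let $\rho_p^\omega$ be the density of $u$ given $\omega$ under $\pi^{(p)}$. With $G_p\sim\cN(\mu_p,1)$, we have
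\begin{equation}\label{eq:chi}
w_p\le\E f(G_p),\qquad \chi_p^2:=\int\frac{(\rho_p^1-\rho_p^0)^2}{\rho_p^0}=\frac{\mathrm{Var}f(G_p)}{(\E f(G_p))^2}.
\end{equation}
For $p<P$, the kernel $Q_p$ keeps $\omega$ and redraws $u$ from $\rho_p^\omega$. The kernel $Q_P$ draws from $\pi^{(P)}$. All these kernels are reversible. Constants below depend only on $r$.

\begin{lemma}\label{lem:info}
Let $w_{p,k}$ be the probability that $\beta_k^{(p)}$ has mode $1$, and let $\widehat w_p=\limsup_K\frac1K\sum_{k\le K}w_{p,k}$. Every energy-based scheme satisfies
\[
\limsup_{K\to\infty}\frac{\E[R_K]}K\le4\widehat w_1+\sum_{p=1}^P\chi_p^2\,\widehat w_p .
\]
\end{lemma}

\begin{proof}
Consider the event that particle $j$ has mode $1$ after sampling phase $k$. Let $\bar q_k^j$ and $q_k^j$ be its probabilities given $\cF_{k-1}$ and given $\cF_k$. Let $e_k^j$ indicate that the particle descends at the start of iteration $k$; this is $\cF_{k-1}$-measurable. Define
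\[
\bar Y_k=\sum_je_k^j\big(\bar q_k^j-\tfrac12\big)^2,\qquad Y_k=\sum_je_k^j\big(q_k^j-\tfrac12\big)^2 .
\]

\emph{Observing the energies.} Suppose particle $j$ is in chain $p$, and write $\bar q=\bar q_k^j$. Given $\cF_{k-1}$, its energy has density $\rho=\bar q\rho_p^1+(1-\bar q)\rho_p^0$. By Lemma~\ref{lem:cond}, $q_k^j=\bar q\rho_p^1/\rho$, evaluated at that energy. So $q_k^j$ has conditional mean $\bar q$ and conditional variance
\[
\bar q^2(1-\bar q)^2\int\frac{(\rho_p^1-\rho_p^0)^2}{\rho}\le\bar q^2(1-\bar q)\chi_p^2\le\tfrac14\,\bar q\,\chi_p^2 .
\]
(The variance is zero if $\bar q\in\{0,1\}$.) The value of $\bar q$ for the particle in chain $p$ has expectation $w_{p,k}$. Hence
\begin{equation}\label{eq:gain}
\E[Y_k-\bar Y_k]\le\tfrac14\sum_p\chi_p^2\,w_{p,k}.
\end{equation}

\emph{Permuting the particles.} Compare $\bar Y_{k+1}$ with $Y_k$ term by term. A particle placed in an interior chain keeps its direction and its mode, so its term is unchanged. The particle placed in chain $P$ has $\bar q_{k+1}^j=1/2$, so its term becomes zero. The particle $j$ placed in chain $1$ has $e_{k+1}^j=0$, $e_k^j=R_k-R_{k-1}$ and $\bar q_{k+1}^j=q_k^j$. As $(q-\frac12)^2\ge\frac14-q$, its term drops by at least $\frac14(R_k-R_{k-1})-\bar q_{k+1}^j$. Therefore
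\begin{equation}\label{eq:loss}
\E[\bar Y_{k+1}-Y_k]\le w_{1,k+1}-\tfrac14\E[R_k-R_{k-1}].
\end{equation}

Sum \eqref{eq:gain} and \eqref{eq:loss} over $k\le K$, and use $\bar Y_1\le P/4$ and $\bar Y_{K+1}\ge0$. This yields
\[
\E[R_K]\le P+\sum_{k=1}^K\Big(4w_{1,k+1}+\sum_p\chi_p^2w_{p,k}\Big).
\]
Dividing by $K$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Note that $\widehat w_p\le w_p+\Delta_p$.

\emph{Part (i).} Take $f(u)=u^2/Z$ with $Z=1+\mu_P^2$, which is of order $P^2$. By \eqref{eq:chi},
\[
w_p\le\frac{1+\mu_p^2}Z,\qquad \chi_p^2=\frac{2+4\mu_p^2}{(1+\mu_p^2)^2}\le\frac4{1+\mu_p^2},\qquad w_p\chi_p^2\le\frac4Z .
\]
In particular $w_1\le1/Z$. Comparison with an integral gives $\sum_p\chi_p^2\le4+7/\alpha$. By Lemma~\ref{lem:info},
\[
\frac PT\le\frac{4(P+1)}Z+\Big(8+\frac7\alpha\Big)\Delta=O\Big(\frac1P+\Delta\Big),
\]
which is the claimed lower bound.

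It remains to check the stated properties of the target. By the Cauchy--Schwarz inequality, $\|\rho_p^1-\rho_p^0\|_1\le\chi_p$. For $p<P$, the joint density of two consecutive stationary energies differs from the product of its marginals by $w_p(1-w_p)(\rho_p^1-\rho_p^0)^{\otimes2}$. The total variation distance is thus at most $w_p\chi_p^2/2\le2/Z$. For $p=P$ it is zero.

Similarly, the energy law under $\pi^{(p)}$ is within $w_p\chi_p/2\le Z^{-1/2}$ of $\cN(\mu_p,1)$. For independent energies with these normal laws, the exponent in \eqref{eq:swap} is $\cN(-\alpha^2,2\alpha^2)$, and the acceptance probability is $2\Phi(-\alpha/\sqrt2)=1-r$. So $|r_p-r|\le2Z^{-1/2}$.

\emph{Part (ii).} Use the rule \eqref{eq:swap}, and let $V_p(\omega,u)=(u-\mu_p)^2$. The mean of $V_p$ is $1$ under $\rho_p^0$ and $(3+\mu_p^2)/(1+\mu_p^2)\le3$ under $\rho_p^1$. Since $V_{p\pm1}\le2V_p+2\alpha^2$, (D1) holds with $\lambda=0$ and $b=6+2\alpha^2$. Also (D2) holds with $s=e^{-\alpha(\alpha+2\sqrt L)}$. Theorem~\ref{thm:drift} gives $T=O(P)$ for PEX, with $\Gamma=1$ for all initial states.

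For given $\delta$, we alternate between two schemes, as in the mixed walk of \citet{urano}. Stage $n=1,2,\dots$ consists of $\lfloor\delta n\rfloor$ iterations of PEX, with its direction bits reinitialized, followed by $2n$ iterations of DEO. The long-run fraction of PEX iterations is $\delta/(2+\delta)\in[\delta/3,\delta]$. All but at most $P$ of the arrivals counted by a restarted PEX complete true round trips. By \eqref{eq:tail}, stage $n$ therefore contributes at least $(1-o(1))\delta n/(8\ell)$ round trips in expectation. Hence $T\le24\ell P/\delta$.

During DEO, the vector of modes at the start of every second iteration is a finite Markov chain that preserves the mode marginal of $\pi$. From every state it can reach the zero vector: let all swaps be accepted, and let chain $P$ draw mode $0$, until every particle has been sampled there. So its invariant law is unique, and its time-averaged laws converge to that marginal uniformly in the initial state. The sampling phase depends on the previous states only through their modes. Hence the time-averaged law of $\beta_k$ over the DEO part of stage $n$ tends to $\pi$ in total variation. This gives $\Delta\le\delta$.

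\emph{Part (iii).} Take $f(u)=\exp\{\epsilon(u-\mu_P)-\epsilon^2/2\}$ with $\epsilon=(\log P)/\mu_P\le1/\alpha$. By \eqref{eq:chi}, $w_1\le1/P$ and $\chi_p^2=e^{\epsilon^2}-1=O(P^{-2}\log^2P)$ for all $p$. Apply Lemma~\ref{lem:info}, using $\widehat w_p\le1$ in the sum. This gives $P/T\le4/P+4\Delta_1+O(P^{-1}\log^2P)$, as required.
\end{proof}

\end{document}
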